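# Distributed Optimization with Nonconvex Constraints and Nonsmooth Costs Over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiagent optimization over arbitrary time-varying digraphs. The convergence theorem of Sun, Scutari, and Palomar for the SONATA algorithm needs a convex feasible set, a convex regularizer, and smooth local costs. We relax all three requirements. The feasible set may be *any closed set*, the regularizer may be *nonconvex and discontinuous*, and each local cost may be a smooth function minus a *nonsmooth* convex one. The method replaces the two convex combinations in SONATA by random draws with the same weights. It keeps a single loop and one broadcast per iteration, and needs no leader or identifiers. From any feasible initialization, we prove almost sure consensus and stationarity of all limit points, with no knowledge of the Lipschitz or connectivity constants. With tuned parameters, the expected squared stationarity residual decays as $O(1/N)$ for smooth costs and $O(\log^2N/N)$ for nonsmooth ones. On coercive semialgebraic problems, the whole sequence converges.

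## I. Introduction

Many learning and signal processing tasks require a network of agents to agree on a sparse vector, a low-rank matrix, an orthonormal frame, or a point of a finite alphabet. These tasks have the form

$$
\min_{x\in\mathcal K}\;U(x)\triangleq\sum_{i=1}^I f_i(x)+G(x),\tag{1}
$$

where $f_i$ is private to agent $i$, while the regularizer $G$ and the set $\mathcal K\subseteq\mathbb R^m$ are common to the $I\ge2$ agents. The communication links are directed, change over time, and are not known in advance.

Sun, Scutari, and Palomar [1] proposed SONATA for this setting. It combines successive convex approximation, gradient tracking [2], [3], and weights of push-sum type [4]. Their Theorem 1 gives consensus and stationarity of limit points under a diminishing step-size. It assumes that $\mathcal K$ and $G$ are convex, the $\nabla f_i$ are Lipschitz, $U$ is coercive, and $\sum_i\nabla f_i$ and the subgradients of $G$ are bounded. Scutari and Sun [5] removed the boundedness conditions, allowed a smooth concave term in $G$, and proved a sublinear rate. Chen, Cao, and Scutari [6] proved convergence of the iterates under the Kurdyka–Łojasiewicz property on undirected graphs. In all these results the constraint and the nonsmooth term are convex.

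Beyond convexity, the available guarantees are more restricted. The proximal method of [7] accepts nonconvex regularizers, but with them it reaches stationary points of a penalized problem, without exact consensus. Methods on compact manifolds [8], [9] rely on a projection that is Lipschitz near the set. The analysis in [8] also needs a static undirected graph and an initialization near consensus. The closest work is [10], which treats a cardinality constraint and smooth costs on time-varying networks. It uses a leader, doubly stochastic weights, and inner consensus loops of growing length. Subgradient methods handle weakly convex costs on convex sets [11] and unconstrained definable costs [12]. They allow some kinks that we exclude, but not a general pair $(\mathcal K,G)$.

This paper extends [1, Th. 1] to closed $\mathcal K$, lower semicontinuous $G$, and costs with a nonsmooth concave part. The obstacle is averaging, which can leave $\mathcal K$ and increase $G$. We let each agent *copy* the point of a randomly drawn in-neighbor instead, and call the scheme Sampled SONATA (S-SONATA). Random copying is the classical voter model. Its duality with coalescing walks [13] and its conserved weighted mean [14] are well known. Our contribution is to show that these two properties can replace convexity in a gradient tracking method. To our knowledge, no earlier convergence theorem covers this class of problems on arbitrary time-varying digraphs.

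Section II presents the algorithm and the results. Section III relates it to existing schemes, Section IV gives applications, and Section V concludes. All proofs are in the Appendix.

## II. Algorithmic Design

**Assumption A (Problem setup).**

- **(A1)** $\mathcal K$ is nonempty and closed.
- **(A2)** $f_i=f_i^+-f_i^-$. The function $f_i^+$ is $C^1$ on an open set containing $\operatorname{conv}\mathcal K$, and $\nabla f_i^+$ is $L_i$-Lipschitz on $\operatorname{conv}\mathcal K$, with $L_i>0$. The function $f_i^-:\mathbb R^m\to\mathbb R$ is convex, and its subgradients on $\mathcal K$ have norm at most $M_i$.
- **(A3)** $G:\mathcal K\to\mathbb R$ is lower semicontinuous, and $G(x)/(1+\|x\|)$ is bounded below.
- **(A4)** $U$ is bounded below on $\mathcal K$.

Every problem covered by [1] satisfies Assumption A with $f_i^-=0$. Write $F^\pm=\sum_if_i^\pm$ and $\bar L=\sum_iL_i$, and let $L\le\bar L$ be a Lipschitz constant of $\nabla F^+$ on $\operatorname{conv}\mathcal K$. We set $G=+\infty$ outside $\mathcal K$ and denote the Fréchet subdifferential by $\hat\partial$.

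Extending the notion used in [15], we call $x^\star\in\mathcal K$ *$\beta$-stationary* if, for some $s\in\partial F^-(x^\star)$,

$$
G(x^\star)\le G(x)+(\nabla F^+(x^\star)-s)^T(x-x^\star)+\tfrac\beta2\|x-x^\star\|^2\quad\forall x\in\mathcal K.\tag{2}
$$

Global minimizers are $L$-stationary. Condition (2) implies $0\in\nabla F^+(x^\star)-\partial F^-(x^\star)+\hat\partial G(x^\star)$, the usual criticality condition of difference-of-convex programming. If $F^-=0$, it implies $0\in\hat\partial U(x^\star)$. If moreover $\mathcal K$ and $G$ are convex, it coincides with stationarity in the sense of [1] for every $\beta\ge0$.

**On the network topology.** In slot $n$, agent $j$ can send to agent $i$ if $(j,i)\in\mathcal E[n]$. We keep the connectivity assumption of [1].

**Assumption B (On the graph connectivity).** For some integer $B\ge1$ and all $k\ge0$, the digraph with edge set $\bigcup_{t=kB}^{(k+1)B-1}\mathcal E[t]$ is strongly connected.

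### A. S-SONATA at a glance

SONATA itself fails under Assumption A. Take $I=2$, $\mathcal K=\{-1,1\}$, $f_i=G=0$, self-weights $3/4$, cross-weights $1/4$, and initial points $1$ and $-1$. With the linearized surrogate of [1], the local subproblem is a projection onto $\mathcal K$. By induction, $x_1[n]=-x_2[n]>0$ for any step-sizes in $(0,1]$. The agents can therefore agree only at the infeasible point $0$. Projecting after averaging leaves them at $1$ and $-1$ forever. We modify the two steps of the algorithm as follows.

**Step 1: Local optimization.** Agent $i$ holds a point $x_i[n]\in\mathcal K$, a tracking variable $y_i[n]$, and a proximal weight $\tau_i[n]>0$. Its candidate is

$$
\tilde x_i[n]\in\operatorname*{argmin}_{x\in\mathcal K}\Big\{\tilde f_i(x;x_i[n])+\big(Iy_i[n]-\nabla f_i^+(x_i[n])\big)^T(x-x_i[n])+G(x)+\tfrac{\tau_i[n]}2\|x-x_i[n]\|^2\Big\},\tag{3}
$$

with ties broken by any fixed rule.

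**Assumption C (On the surrogate function).** For each $z\in\mathcal K$, the function $\tilde f_i(\cdot\,;z)$ is convex on $\operatorname{conv}\mathcal K$ and $C^1$ on a neighborhood of it. There is $\ell\ge0$ such that $\|\nabla\tilde f_i(x;z)-\nabla f_i^+(z)\|\le\ell\|x-z\|$ for all $i$, $x\in\operatorname{conv}\mathcal K$, and $z\in\mathcal K$.

Every surrogate allowed in [1] qualifies, and the linearization of $f_i^+$ has $\ell=0$. The objective in (3) is lower semicontinuous and coercive, so a minimizer exists.

SONATA moves a fraction $\alpha[n]$ of the way to the candidate. We move all the way with probability $\alpha[n]\in[0,1]$. Agent $i$ draws $\xi_i[n]\sim\mathrm{Bernoulli}(\alpha[n])$ and sets

$$
v_i[n]=\begin{cases}\tilde x_i[n],&\xi_i[n]=1,\\ x_i[n],&\xi_i[n]=0,\end{cases}
\qquad
\tau_i[n+1]=\tau_i[n]+\eta\|v_i[n]-x_i[n]\|^2.\tag{4}
$$

We call the agent *active* if $\xi_i[n]=1$. Only active agents solve (3). The choice $\eta=0$ fixes the proximal weight, while $\eta>0$ tunes it automatically, in the spirit of [16].

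**Step 2: Sampling and tracking.** The weights are those of [1].

**Assumption D (On the weighting matrix).** The deterministic matrices $A[n]=(a_{ij}[n])$ are column stochastic. There is $\kappa>0$ such that $a_{ij}[n]\ge\kappa$ if $j=i$ or $(j,i)\in\mathcal E[n]$, and $a_{ij}[n]=0$ otherwise.

Agent $i$ computes

$$
\phi_i[n+1]=\sum_ja_{ij}[n]\phi_j[n],\qquad w_{ij}[n]=\frac{a_{ij}[n]\phi_j[n]}{\phi_i[n+1]}.\tag{5}
$$

The matrix $W[n]=(w_{ij}[n])$ is row stochastic. The agent draws an index $j_i[n]$, equal to $j$ with probability $w_{ij}[n]$, and sets

$$
x_i[n+1]=v_{j_i[n]}[n].\tag{6}
$$

All draws are mutually independent. Finally, the agent fixes a selection $s_i(x)\in\partial f_i^-(x)$, lets $g_i=\nabla f_i^+-s_i$, and runs the tracking update of [1]:

$$
y_i[n+1]=\sum_jw_{ij}[n]y_j[n]+\frac{g_i(x_i[n+1])-g_i(x_i[n])}{\phi_i[n+1]},\qquad y_i[0]=g_i(x_i[0]).\tag{7}
$$

### B. Sampled SONATA over time-varying digraphs

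> **Algorithm 1: S-SONATA**
>
> **Data:** $\eta\ge0$ and $\tau_0>0$. For all $i$: $x_i[0]\in\mathcal K$, $\phi_i[0]=1$, $y_i[0]=g_i(x_i[0])$, $\tau_i[0]=\tau_0$. Set $n=0$.
>
> **[S.1] Local optimization.** Each agent draws $\xi_i[n]$, solves (3) if active, and applies (4).
>
> **[S.2] Sampling and tracking.** Each agent broadcasts $(\phi_i[n],v_i[n],y_i[n])$ and applies (5)–(7).
>
> **[S.3]** Set $n\leftarrow n+1$ and go to [S.1].

**Assumption E (On the step-size).** $\sum_n\alpha[n]=\infty$. Unless all the $f_i^-$ vanish, we also require

$$
\sum_{n}\sum_{t<n}\lambda^{n-t}\alpha[n]\alpha[t]<\infty\quad\text{for every }\lambda\in(0,1).\tag{8}
$$

Condition (8) holds if $\sum_n\alpha[n]^2<\infty$. It also holds if $\alpha[n]$ vanishes outside the slots $t_k=k\lceil\log(k+1)\rceil^2$, since $(t_{k+1}-t_k)/\log k\to\infty$.

Define the constants

$$
\delta=\kappa^{IB},\quad T=IB\Big\lceil\frac{I\log(8I)}{\delta^2}\Big\rceil,\quad\Lambda=\frac{40\bar LIT^2}{\delta},\quad\mu=\frac{\tau_0-L}4,\quad\alpha^\star=\frac{\mu^2\delta}{I\Lambda^2}.
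$$

**Theorem 1.** *Let Assumptions A–E hold. Suppose that either*

*(i) $\eta>0$; or*

*(ii) $\eta=0$, $\tau_0>L$, and $\alpha[n]\le\alpha^\star$ for all large $n$.*

*Then, almost surely, $\beta\triangleq\ell+\sup_{i,n}\tau_i[n]$ is finite and the following hold.*

*(1)* [convergence] *The values $U(x_i[n])$ tend to a common finite limit $U^\infty$. Every limit point $x^\star$ of $(x_i[n])_n$ is $\beta$-stationary and satisfies $U(x^\star)=U^\infty$. If $U$ is coercive on $\mathcal K$, the iterates are bounded.*

*(2)* [consensus] $\sum_n\max_{i,j}\|x_i[n]-x_j[n]\|^2<\infty$.

By consensus, the weighted average $\frac1I\sum_i\phi_i[n]x_i[n]$ studied in [1] has the same limit points as each $x_i[n]$.

To state a rate, we measure stationarity and disagreement together by

$$
J[n]=\max_{i,j}\Big\{\operatorname{dist}\big(0,\nabla F^+(\tilde x_i[n])-\partial F^-(x_i[n])+\hat\partial G(\tilde x_i[n])\big)+\bar L\|\tilde x_i[n]-x_j[n]\|\Big\}.
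$$

If $F^-=0$, the first term is $\operatorname{dist}(0,\hat\partial U(\tilde x_i[n]))$.

**Theorem 2.** *Let Assumptions A–E hold, with $\eta=0$, $\tau_0>L$, and $\alpha[n]\le\alpha^\star$ for all $n$. Then, with $\bar S<\infty$ given in (18),*

$$
\sum_n\alpha[n]\,\mathbb EJ[n]^2\le4(2\bar L+\ell+\tau_0)^2\bar S.
$$

*In particular, $\min_{n\le N}\mathbb EJ[n]^2=O(1/N)$ if all $f_i^-=0$ and $\alpha[n]$ is constant. For general $f_i^-$, it is $O(\log^2N/N)$ if $\alpha[n]$ is constant on the slots $t_k$ and zero elsewhere.*

Among dimension-free bounds for first-order methods, the order $1/N$ is optimal even for centralized smooth unconstrained problems [17].

**Theorem 3.** *Let Assumptions A–E hold, with $\eta=0$, $\tau_0>L$, and $\alpha[n]\to0$. Suppose that $U$ is coercive on $\mathcal K$ and that $\mathcal K$, $G$, $F^+$, and $F^-$ are semialgebraic. Then, almost surely, $\sum_{n,i}\|v_i[n]-x_i[n]\|<\infty$, and all the sequences $(x_i[n])_n$ converge to the same $(\tau_0+\ell)$-stationary point.*

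### C. Discussion on Algorithm 1

**Sampling versus averaging.** Sampling conserves, in expectation, the $\phi$-weighted sum of *any* function of the agents' points. This replaces Jensen's inequality. Moreover, the current points descend with high probability from one recent point, so their disagreement is bounded by the recent steps. No continuity of the solution map of (3) is needed. Finally, when moves are rare the agents agree exactly between them, which allows discontinuous $g_i$ to be tracked.

**On the choice of the proximal weight.** Option (i) needs no knowledge of $L$, $B$, or $\kappa$. Option (ii) with $\alpha[n]\to0$ needs only $L$, and with linear surrogates it gives $\beta$-stationarity for any chosen $\beta>L$, on every network. No algorithm can guarantee $\beta<L$: the problem $\min_{x\in\{-1,1\}}\frac L2x^2$ has no such stationary point.

**On the choice of the step-size.** When all $f_i^-=0$, option (i) accepts every nonsummable sequence, including $\alpha[n]\equiv1$. Nonsummability cannot be dropped. If $\alpha[n]<1$ and $\sum_n\alpha[n]<\infty$, then with positive probability no agent is ever active.

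**On the scope of the results.** The guarantees are probabilistic, and the graphs must not depend on the agents' draws. Subproblem (3) must be solved globally. The constants are exponential in $IB$ and have not been optimized. On a given network, any $\delta$ and $T$ satisfying Lemma 1 below may be used instead.

## III. S-SONATA and Special Cases

Conditionally on the past, the mean of $x_i[n+1]$ is

$$
\sum_jw_{ij}[n]\big(x_j[n]+\alpha[n](\tilde x_j[n]-x_j[n])\big).
$$

This is the adapt-then-combine update of SONATA, with the proximal term absorbed into the surrogate. For doubly stochastic weights it is the update of NEXT [2]. With one agent, $\alpha[n]\equiv1$, $\eta=0$, and a linear surrogate, Algorithm 1 is the proximal difference-of-convex method, which includes proximal gradient and iterative hard thresholding. Table I compares the settings.

**Table I. Settings covered by the closest convergence results**

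| Work | Feasible set | Regularizer | Local costs | Network |
|---|---|---|---|---|
| [1] | convex | convex | smooth | time-varying digraph |
| [5] | convex | convex minus smooth | smooth | time-varying digraph |
| [6] | convex | convex | smooth | static, undirected |
| [8] | compact manifold | none | smooth | static, undirected |
| [10] | sparse vectors | none | smooth | time-varying, doubly stochastic, with a leader |
| This paper | closed | lower semicontinuous | smooth minus convex | time-varying digraph |

## IV. Applications

We use linear surrogates, $\eta=0$, $\tau_0>L$, and $\alpha[n]=(n+1)^{-2/3}$. Theorem 3 then applies to each problem below. None of them satisfies the assumptions of [1] or [5].

### A. Sparse robust regression

The truncated loss $\min\{r^2,c^2\}$ equals the Huber loss minus $2c\max\{|r|-c,0\}$. Sums of this loss over affine residuals therefore satisfy (A2). Take $\mathcal K=\{x:\|x\|_0\le k\}$ and $G(x)=\nu\|x\|^2$ with $\nu>0$. Step (3) keeps the $k$ entries of largest magnitude of $(\tau_0x_i[n]-Iy_i[n])/(\tau_0+2\nu)$.

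### B. Target localization

A sensor at $z_i$ with range measurement $r_i\ge0$ has cost $(r_i-\|x-z_i\|)^2$. This satisfies (A2) with $f_i^-(x)=2r_i\|x-z_i\|$. The set $\mathcal K$ may be any compact semialgebraic set, such as a polygonal road map. Step (3) projects $x_i[n]-Iy_i[n]/\tau_0$ onto it.

### C. Robust principal components

Let $f_i(X)=-\|C_iX\|_1$ for a local data matrix $C_i$, and let $\mathcal K$ be the set of matrices with orthonormal columns. Step (3) is a polar decomposition. Here $L=0$, so any $\tau_0>0$ works.

## V. Conclusion

Replacing the convex combinations in SONATA by random draws extends its convergence theorem to closed feasible sets, lower semicontinuous regularizers, and local costs with a nonsmooth concave part. The network assumptions and the message size are unchanged. The method also has a sublinear rate, and its iterates converge on coercive semialgebraic problems.

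## Appendix

Let $\mathcal F_n$ be generated by the draws made before slot $n$. Every variable of the algorithm takes finitely many values, so all finite-time expectations are finite. Put

$$
d_i[n]=\|v_i[n]-x_i[n]\|,\quad u_i[n]=U(x_i[n])-U(v_i[n]),\quad\zeta[n]=\max_i\xi_i[n],\quad S_N=\sum_{n\le N}\sum_i\mathbb Ed_i[n]^2.
$$

The variable $\zeta[n]$ is independent of $\mathcal F_n$, and $\mathbb E\zeta[n]\le I\alpha[n]$. The letter $c$ denotes finite deterministic constants that do not depend on $n$ or $N$ and may change between lines.

### A. Preliminaries

The proofs in this subsection remain valid if some moves are cancelled, meaning that $v_i[n]$ is reset to $x_i[n]$, by a rule depending only on $\mathcal F_n$ and $(\xi_j[n])_j$. We use this in case (i) of Theorem 1.

Call $j_i[n]$ the *parent*, at time $n$, of agent $i$ at time $n+1$. Iterating defines ancestors. Let $\chi_n=0$ if all agents at time $n+T$ have the same ancestor at time $n$, and $\chi_n=1$ otherwise. Since the matrices $W[t]$ are deterministic, $\chi_n$ is independent of $\mathcal F_n$.

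**Lemma 1.** *For all $i$ and $n$, $\sum_j\phi_j[n]=I$, $\phi_i[n]\ge\delta$, and $\mathbb E\chi_n\le1/8$.*

*Proof.* The first claim follows from column stochasticity. Any $IB$ consecutive slots contain $I-1$ complete windows of Assumption B. In each window, the set of agents reached from a given agent grows unless it is already full. Thus every entry of $A[n+IB-1]\cdots A[n]$ is at least $\delta$. This gives $\phi_i[n]\ge I\delta$ for $n\ge IB$. For smaller $n$, we have $\phi_i[n]\ge\kappa^n\ge\delta$.

By (5), entry $(i,j)$ of $W[n+IB-1]\cdots W[n]$ is at least $\delta\phi_j[n]/I$. This entry is the probability that $j$ is the ancestor at time $n$ of agent $i$ at time $n+IB$. Two ancestral paths move independently until they meet, and coincide afterwards. Comparing with two fully independent paths, they meet within $IB$ steps with probability at least $\sum_j(\delta\phi_j[n]/I)^2\ge\delta^2/I$. A union bound over the pairs $(1,i)$ gives $\mathbb E\chi_n\le(I-1)(1-\delta^2/I)^{T/(IB)}\le1/8$. ∎

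For a pseudometric $\rho$ on $\mathcal K$, define

$$
D_\rho[n]=\max_{i,j}\rho(x_i[n],x_j[n]),\qquad d_\rho[n]=\max_i\rho(v_i[n],x_i[n]).
$$

**Lemma 2.** *(a) If $h:\mathcal K\to\mathbb R$ is bounded below, then*

$$
\sum_{n\le N}\sum_i\phi_i[n]\,\mathbb E\big[h(x_i[n])-h(v_i[n])\big]\le\sum_i\big(h(x_i[0])-\inf h\big).\tag{9}
$$

*(b) Any two of the points $x_i[t]$ with $n\le t\le k$ are within $\rho$-distance $D_\rho[n]+2\sum_{t=n}^{k-1}d_\rho[t]$. Moreover,*

$$
D_\rho[n+T]\le\chi_nD_\rho[n]+2\sum_{t=n}^{n+T-1}d_\rho[t],\tag{10}
$$

$$
\sum_{n\le N}\mathbb ED_\rho[n]\le3T\Big(D_\rho[0]+\sum_{n\le N}\mathbb Ed_\rho[n]\Big).\tag{11}
$$

*Proof.* (a) We have $\sum_i\phi_i[n+1]w_{ij}[n]=\phi_j[n]$. Hence (6) gives $\mathbb E\sum_i\phi_i[n+1]h(x_i[n+1])=\mathbb E\sum_j\phi_j[n]h(v_j[n])$, and the sum in (9) telescopes.

(b) Each such point is within $\sum_{t=n}^{k-1}d_\rho[t]$ of the point held by its ancestor at time $n$. This proves the first claim and (10). Use the first claim for times below $T$ and (10) for later times, take expectations, and sum. Each $d_\rho[t]$ occurs in at most $T$ of the bounds, so

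$$
\tfrac78\sum_{n\le N}\mathbb ED_\rho[n]\le TD_\rho[0]+2T\sum_{n\le N}\mathbb Ed_\rho[n].
$$

This implies (11). ∎

**Lemma 3.** *Let $h_i:\mathcal K\to\mathbb R^m$ satisfy $\|h_i(x)-h_i(x')\|\le H_i\rho(x,x')$. Put $H=\sum_iH_i$ and $\Lambda_H=40HIT^2/\delta$. Let $y_i^h$ be generated by (7) with $h_i$ in place of $g_i$. There are $\mathcal F_n$-measurable variables $e_h[n]$ such that*

$$
\Big\|Iy_i^h[n]-\sum_jh_j(x_i[n])\Big\|\le e_h[n],\qquad HD_\rho[n]\le e_h[n],
$$

$$
e_h[n+T]^2\le\gamma_ne_h[n]^2+\frac{\Lambda_H^2}{2T}\sum_{t=n}^{n+T-1}d_\rho[t]^2,\tag{12}
$$

*where $\gamma_n=2(\frac14+\chi_n)^2$ has mean at most $1/2$. For $n<T$, we have $e_h[n]^2\le\frac{25}8e_h[0]^2+\frac{\Lambda_H^2}{2T}\sum_{t<n}d_\rho[t]^2$.*

*Proof.* Set $b[n]=\max_{i,j}\|y_i^h[n]-y_j^h[n]\|$, $k_0=2HT/\delta$, and

$$
e_h[n]=I\big(b[n]+4k_0D_\rho[n]\big).
$$

By induction, $\sum_j\phi_j[n]y_j^h[n]=\sum_jh_j(x_j[n])$. The tracking error is therefore at most $Ib[n]+HD_\rho[n]\le e_h[n]$, which proves the first two claims.

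Let $\sigma=\sum_{t=n}^{n+T-1}d_\rho[t]$. The matrix $W[n+T-1]\cdots W[n]$ assigns to each agent the expected value at its ancestor. By Lemma 1, it shrinks the diameter of any family of vectors by a factor of at least $8$. By Lemma 2(b), each of the $T$ increments in (7) has norm at most $H(D_\rho[n]+2\sigma)/\delta$ at every agent. Row-stochastic matrices do not increase diameters, so

$$
b[n+T]\le b[n]/8+k_0(D_\rho[n]+2\sigma).
$$

Together with (10), this gives $e_h[n+T]\le(\frac14+\chi_n)e_h[n]+10k_0I\sigma$. Since $10k_0I=\Lambda_H/(2T)$, squaring and applying Cauchy–Schwarz proves (12). Also, $\mathbb E\gamma_n=\frac18+3\mathbb E\chi_n\le\frac12$. For $n<T$, the same argument without contraction gives $e_h[n]\le\frac54e_h[0]+10k_0I\sum_{t<n}d_\rho[t]$, and we square again. ∎

We apply Lemma 3 twice. Let $e_1$ correspond to $h_i=\nabla f_i^+$, the Euclidean metric, and $H_i=L_i$. Let $e_2$ correspond to $h_i=s_i$, the *discrete* metric $\mathbf 1\{x\ne x'\}$, and $H_i=2M_i$. If all $f_i^-=0$, take $M_i=0$, so that $e_2=0$. Write $s(x)=\sum_js_j(x)\in\partial F^-(x)$. By linearity of (7),

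$$
\|Iy_i[n]-\nabla F^+(x_i[n])+s(x_i[n])\|\le e[n]\triangleq e_1[n]+e_2[n].\tag{13}
$$

**Lemma 4.** *For all $N$ and all $p\in(0,1]$,*

$$
\sum_{n\le N}\mathbb Ee_1[n]^2\le7Te_1[0]^2+\Lambda^2S_N,\qquad\Gamma_p\triangleq\sum_n\alpha[n]\,\mathbb Ee_2[n]^{2p}<\infty.\tag{14}
$$

*Proof.* Let $\Sigma$ denote the first sum. Adding the bounds of Lemma 3 in expectation gives $\Sigma\le\frac{25}8Te_1[0]^2+\frac12\Sigma+\frac12\Lambda^2S_N$, which proves the first claim.

For the discrete metric, $d_\rho[t]\le\zeta[t]$. Raise (12) to the power $p$, and use subadditivity and $\mathbb E\gamma_n^p\le2^{-p}$. This gives

$$
\mathbb Ee_2[n+T]^{2p}\le2^{-p}\,\mathbb Ee_2[n]^{2p}+c\sum_{t=n}^{n+T-1}\alpha[t].
$$

Hence $\mathbb Ee_2[n]^{2p}\le c\big(\lambda^n+\sum_{t<n}\lambda^{n-t}\alpha[t]\big)$ with $\lambda=2^{-p/T}$. Assumption E now gives $\Gamma_p<\infty$. ∎

To analyze the local step we use the primal-dual function of difference-of-convex programming (see, e.g., [19]):

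$$
\Psi(v,s)=F^+(v)+G(v)-s^Tv+(F^-)^*(s).
$$

Here $*$ denotes the convex conjugate, and $\Psi=+\infty$ for $v\notin\mathcal K$.

**Lemma 5.** *Write $x=x_i[n]$, $v=\tilde x_i[n]$, $s=s(x)$, $\tau=\tau_i[n]$, and $d=\|v-x\|$. Then*

$$
U(v)\le\Psi(v,s)\le U(x)-\tfrac{\tau-L}2d^2+e[n]d.\tag{15}
$$

*Moreover, there is $\omega\in\nabla F^+(v)-s+\hat\partial G(v)$ such that*

$$
\|\omega\|\le(L+\ell+\tau)d+e[n],\qquad(\omega,x-v)\in\hat\partial\Psi(v,s).\tag{16}
$$

*Proof.* Let $R(z)=\tilde f_i(z;x)-\tilde f_i(x;x)-\nabla f_i^+(x)^T(z-x)$. Assumption C gives $0\le R(z)\le\frac\ell2\|z-x\|^2$ and $\|\nabla R(z)\|\le\ell\|z-x\|$ on $\mathcal K$. Up to a constant, the objective in (3) is

$$
Iy_i[n]^T(z-x)+R(z)+G(z)+\tfrac\tau2\|z-x\|^2.
$$

Comparing $z=v$ with $z=x$ yields $Iy_i[n]^T(v-x)+G(v)-G(x)\le-\frac\tau2d^2$. Since $s\in\partial F^-(x)$,

$$
\Psi(v,s)=F^+(v)+G(v)-F^-(x)-s^T(v-x)\ge U(v).
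$$

The descent lemma for $F^+$ and (13) now give (15).

By Fermat's rule, $-Iy_i[n]-\nabla R(v)-\tau(v-x)\in\hat\partial G(v)$. Adding $\nabla F^+(v)-s$ defines $\omega$, and (13) bounds its norm. The last inclusion holds because $x\in\partial(F^-)^*(s)$ and $\Psi$ is locally a $C^1$ function plus the separable sum $G(v)+(F^-)^*(s)$. ∎

When $\eta=0$ and $\tau_0>L$, (15) and Young's inequality give, for every agent,

$$
u_i[n]\ge\mu d_i[n]^2-\xi_i[n]\frac{e[n]^2}{4\mu}.\tag{17}
$$

### B. Proof of Theorem 1

Let $V_0=\sum_i(U(x_i[0])-\inf_{\mathcal K}U)$.

**Step 1: Summability of the squared steps in case (ii).** Insert (17) into (9) with $h=U$. Since $\xi_i[n]$ is independent of $\mathcal F_n$,

$$
\mu\delta S_N\le V_0+\frac I{2\mu}\sum_{n\le N}\alpha[n]\,\mathbb E\big(e_1[n]^2+e_2[n]^2\big).
$$

Suppose $\alpha[n]\le\alpha^\star$ for all $n$. Then (14) and $I\alpha^\star\Lambda^2/(2\mu)=\mu\delta/2$ give

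$$
S_N\le\bar S\triangleq\frac{2V_0}{\mu\delta}+\frac{7Te_1[0]^2}{\Lambda^2}+\frac{I\Gamma_1}{\mu^2\delta}.\tag{18}
$$

Finitely many slots with $\alpha[n]>\alpha^\star$ add only a constant to this bound.

**Step 2: Summability of the squared steps in case (i).** Let $\tau^\star=2I(L+3\Lambda)/\delta$ and

$$
\Theta[n]=\sum_{t\le n}\sum_id_i[t]^2\,\mathbf 1\{\tau_i[t]<\tau^\star\}.
$$

This sequence is bounded on every sample path. Indeed, by (4), agent $i$ contributes at most $\tau^\star/\eta$, plus one term if its weight crosses $\tau^\star$.

Fix an integer $r$, and cancel all moves from the first slot with $\Theta[n]>r$ onward, that slot included. In this stopped process, $\Theta[n]\le r$ for all $n$. By (15) and Young's inequality,

$$
u_i[n]\ge\Big(\frac{\tau_i[n]-L}2-\Lambda\Big)d_i[n]^2-\frac{e_1[n]^2+\xi_i[n]e_2[n]^2}{2\Lambda}.
$$

Using (9), (14), and $\delta\le\phi_i[n]\le I$, we obtain

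$$
\frac{\delta\tau^\star}2(S_N-r)\le\frac\delta2\sum_{n\le N}\sum_i\mathbb E\big[\tau_i[n]d_i[n]^2\big]\le c+\frac I2(L+3\Lambda)S_N=c+\frac{\delta\tau^\star}4S_N.
$$

Thus $\sup_NS_N<\infty$ for the stopped process. It coincides with the original process on $\{\sup_n\Theta[n]\le r\}$, and these events exhaust the sample space as $r\to\infty$.

**Step 3: Consensus and convergence of the values.** Consider the original process in case (ii) and a stopped process in case (i). By Steps 1–2 and (14), the sequences $d_i[n]^2$, $e_1[n]^2$, and $\zeta[n]e[n]^2$ have summable expectations. By (15), so does

$$
\max\{-u_i[n],0\}\le\tfrac{L+1}2d_i[n]^2+\tfrac12\zeta[n]e[n]^2.
$$

Then (9) gives $\sum_n\mathbb E|u_i[n]|<\infty$. Apply (11) with $\rho(x,x')=|U(x)-U(x')|$. We conclude that, almost surely,

$$
\sum_n\Big(\sum_i\big(d_i[n]^2+|u_i[n]|\big)+e_1[n]^2+\zeta[n]e[n]^2+\max_{i,j}|U(x_i[n])-U(x_j[n])|\Big)<\infty.\tag{19}
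$$

Letting $r\to\infty$, (19) holds almost surely for the original process in both cases.

Consensus follows from $\bar L\|x_i[n]-x_j[n]\|\le e_1[n]$, and $\beta<\infty$ follows from (4). The sequence $\max_iU(x_i[n])$ is bounded below and increases by at most $\sum_i|u_i[n]|$ in slot $n$. It therefore converges to some $U^\infty$. By (19), every $U(x_i[n])$ and $U(v_i[n])$ has the same limit. Coercivity then implies boundedness.

**Step 4: Stationarity.** By the second Borel–Cantelli lemma, almost surely infinitely many slots have an active agent. Let $x_i[n_k]\to x^\star$, and let $m_k$ be the first such slot with $m_k\ge n_k$. Only copying occurs between $n_k$ and $m_k$. Hence, by consensus, $x_j[m_k]\to x^\star$ for all $j$.

Pass to a subsequence along which the same agent $j$ is active and $s(x_j[m_k])\to s$. Then $s\in\partial F^-(x^\star)$. By (13) and (19), $v_j[m_k]\to x^\star$ and $Iy_j[m_k]\to\nabla F^+(x^\star)-s$. Compare $v_j[m_k]$ with any $x\in\mathcal K$ in (3), using the bounds on $R$ from the proof of Lemma 5. In the limit,

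$$
\limsup_kG(v_j[m_k])\le G(x)+(\nabla F^+(x^\star)-s)^T(x-x^\star)+\tfrac\beta2\|x-x^\star\|^2.
$$

Since $\mathcal K$ is closed and $G$ is lower semicontinuous, (2) follows. Taking $x=x^\star$ shows that $G(v_j[m_k])\to G(x^\star)$, so $U(x^\star)=U^\infty$. ∎

### C. Proof of Theorem 2

Put $K_0=2\bar L+\ell+\tau_0$. By (16) and Lemma 3,

$$
J[n]\le K_0\max_i\|\tilde x_i[n]-x_i[n]\|+2e_1[n]+e_2[n].
$$

Also, $\mathbb Ed_i[n]^2=\alpha[n]\,\mathbb E\|\tilde x_i[n]-x_i[n]\|^2$. From (14) and (18), we have $\sum_n\mathbb Ee_1[n]^2\le2\Lambda^2\bar S$ and $\Gamma_1\le\mu^2\delta\bar S/I$. Therefore

$$
\sum_n\alpha[n]\,\mathbb EJ[n]^2\le3K_0^2\bar S+24\alpha^\star\Lambda^2\bar S+3\Gamma_1\le\Big(3K_0^2+\frac{27\mu^2\delta}I\Big)\bar S\le4K_0^2\bar S,
$$

because $\mu\le K_0/4$, $\delta\le1$, and $I\ge2$. The two rates follow on dividing by $\sum_{n\le N}\alpha[n]$, which has order $N$ and $N/\log^2N$, respectively. ∎

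### D. Proof of Theorem 3

We use two facts from [20, Cor. 9, Th. 11, Cor. 12]. Let $\Psi$ be lower semicontinuous and semialgebraic, as ours is.

- **(F1)** $\Psi$ takes finitely many values on $\{z:0\in\hat\partial\Psi(z)\}$.
- **(F2)** For every bounded set and every $\bar u\in\mathbb R$, there are $\theta\in[0,1)$ and $c_0,\varepsilon>0$ such that $|\Psi(z)-\bar u|^\theta\le c_0\operatorname{dist}(0,\hat\partial\Psi(z))$ for all $z$ in that set with $0<|\Psi(z)-\bar u|<\varepsilon$.

The standard finite-length argument [18] needs monotone objective values, which we do not have. Instead we apply (9) directly to a signed power of $U-\bar u$.

**Step 1: Scalar inequalities.** Fix $p\in(0,1/2]$. For $t\in\mathbb R$ and $h\ge0$, let

$$
\psi(t)=\operatorname{sign}(t)|t|^p,\qquad Q(t,h)=(|t|+h)^p-|t|^p.
$$

The function $Q$ is increasing and concave in $h$, with $Q(t,0)=0$. Hence it is subadditive in $h$, and $Q(t,ah)\le\max\{a,1\}Q(t,h)$ for $a\ge0$. It is also nonincreasing in $|t|$, which gives

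$$
Q(t,h)\le h^p,\qquad Q(t,h/2)=2^{-p}Q(2t,h)\le2^{-p}Q(t,h).\tag{20}
$$

We also have, for $h>0$,

$$
Q(t,h)\le Q(t',h)+|\psi(t)-\psi(t')|,\tag{21}
$$

$$
ph(|t|+h)^{p-1}\le Q(t,h)\le|\psi(t\pm h)-\psi(t)|\le\tfrac6pQ(t,h).\tag{22}
$$

Inequality (21) follows from monotonicity if $|t|\ge|t'|$, and from $(|t|+h)^p\le(|t'|+h)^p$ otherwise. The first two inequalities in (22) follow by integrating $\psi'(z)=p|z|^{p-1}$. For the last one, suppose first that $|t|\ge2h$. Then $|z|\ge(|t|+h)/3$ on the interval of integration, so the increment is at most $3Q(t,h)$. If $|t|<2h$, the increment is at most $2h^p$, while $Q(t,h)\ge ph^p/3$.

**Step 2: Summability at a fixed level.** Fix a deterministic $\bar u\in\mathbb R$. Define

$$
X_i[n]=U(x_i[n])-\bar u,\qquad\Delta_i[n]=\psi(X_i[n])-\psi(X_i[n]-u_i[n]),
$$

$$
P[n]=\sum_i\Big(|\Delta_i[n]|+Q(X_i[n],d_i[n]^2)\Big),\qquad Z[n]=\max_iQ(X_i[n],e_1[n]^2),
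$$

and $Y[n]=\zeta[n]\big(Z[n]+e_2[n]^{2p}\big)$. We claim that

$$
\sum_n\mathbb E\big(P[n]+Y[n]\big)<\infty.\tag{23}
$$

By subadditivity and (20), $Q(X_i[n],\xi_i[n]e[n]^2)\le2Y[n]$. Thus (17) and (22) give

$$
Q(X_i[n],d_i[n]^2)\le c\big(|\Delta_i[n]|+Y[n]\big),\qquad\max\{-\Delta_i[n],0\}\le cY[n].
$$

Apply (9) to $h=\psi(U-\bar u)$, which is bounded below, and use $|\Delta|=\Delta+2\max\{-\Delta,0\}$. Since $\Gamma_p<\infty$, we get

$$
\sum_{n\le N}\mathbb E\big(P[n]+Y[n]\big)\le c+c\sum_{n\le N}\mathbb EY[n]\le c+c\sum_{n\le N}\alpha[n]\,\mathbb EZ[n].\tag{24}
$$

Next let $\rho(x,x')=|h(x)-h(x')|$, so that $d_\rho[n]\le P[n]$. By Lemma 2(b), any two points held at times $n,\dots,n+T$ are within $\rho$-distance $D_\rho[n]+2\sum_{t=n}^{n+T-1}P[t]$. Insert (12) into the definition of $Z[n+T]$ and split the terms by subadditivity. Use (21) to change the first argument of $Q$ to $X_1[n]$ in the term containing $\gamma_n$, and to $X_j[t]$ in the term containing $d_j[t]^2$. The result is

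$$
Z[n+T]\le Q\big(X_1[n],\gamma_ne_1[n]^2\big)+cD_\rho[n]+c\sum_{t=n}^{n+T-1}P[t].
$$

By Jensen's inequality conditional on $\mathcal F_n$ and (20), the first term has mean at most $2^{-p}\mathbb EZ[n]$. Summing and using (11), we obtain

$$
\sum_{n\le N}\mathbb EZ[n]\le c+c\sum_{n\le N}\mathbb EP[n].\tag{25}
$$

Together, (24) and (25) give $\sum_{n\le N}\mathbb EZ[n]\le c+c\sum_{n\le N}\alpha[n]\,\mathbb EZ[n]$. Since $\alpha[n]\to0$, it follows that $\sum_n\mathbb EZ[n]<\infty$. Now (24) proves (23).

**Step 3: Finite length.** By (F1) and (23), almost surely $\sum_n(P[n]+Y[n])<\infty$ simultaneously for all critical values $\bar u$ of $\Psi$ and all $p\in\{1/2,1/3,\dots\}$. Fix such an outcome for which (19) and the conclusions of Theorem 1 also hold.

By coercivity the iterates have a limit point $x^\star$. With $s$ as in (2), we have $0\in\hat\partial\Psi(x^\star,s)$ and $\Psi(x^\star,s)=U^\infty$. So we may take $\bar u=U^\infty$. The pairs $(v_i[n],s(x_i[n]))$ lie in a bounded set. Take $\theta$ from (F2) for this set, and choose $p\le1-\theta$ from the list above.

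For an agent $i$ active in slot $n$, put

$$
t=\Psi\big(v_i[n],s(x_i[n])\big)-\bar u,\qquad z=d_i[n]+e[n].
$$

By (15) and (19), both quantities tend to zero along the active slots. By (16) and (F2), there is $c_1$ such that $|t|^{1-p}\le c_1z$ and $z\le1$ for all large $n$. If $z>0$, then (22) and $2(1-p)\ge1$ give

$$
Q(t,z^2)\ge\frac{pz^2}{|t|^{1-p}+z^{2(1-p)}}\ge\frac{pz}{c_1+1}.
$$

On the other hand, (15) gives $X_i[n]-u_i[n]\le t\le X_i[n]+e[n]^2/(4\mu)$. By (22), $|\psi(t)-\psi(X_i[n])|\le|\Delta_i[n]|+cY[n]$. Then (21) yields

$$
Q(t,z^2)\le Q(X_i[n],z^2)+|\Delta_i[n]|+cY[n]\le c\big(P[n]+Y[n]\big).
$$

Since $d_i[n]\le z$ for active agents and $d_i[n]=0$ for the others, $\sum_{n,i}d_i[n]<\infty$.

By Lemma 2(b), the points held from time $n$ onward have diameter at most

$$
\max_{i,j}\|x_i[n]-x_j[n]\|+2\sum_{k\ge n}\sum_id_i[k],
$$

which tends to zero. All agents therefore converge to $x^\star$, which is $(\tau_0+\ell)$-stationary by Theorem 1. ∎
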